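# Learning by Trial and Error in Games of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interactive trial and error learning (Young, 2009) leads to pure Nash equilibrium most of the time, provided that the rate of experimentation is small relative to the size of the game. Players who see only their own payoffs do not know this size. We give a stationary, payoff-based rule that needs no such tuning. For each $\varepsilon>0$, a single rule plays a pure equilibrium at least $1-\varepsilon$ of the time, from any initial state, in every finite game that has a pure equilibrium and no payoff ties. A player's memory depends only on $\varepsilon$ and on his own action set. For fixed $\varepsilon$ the waiting time is $O(|A|\log^4|A|)$, where $A$ is the joint action space, and this is optimal up to the logarithmic factor. The rule also works in interdependent games with ties, under an explicit condition on its parameters that depends on the game. Some such condition is unavoidable: no rule with finitely many internal states, one stored payoff, and nonzero probabilities bounded away from zero has error below $1/2$ on all interdependent games.

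## 1. Introduction

Suppose that a number of transmitters share a radio band. Each picks a channel and observes its own throughput, but cannot see the others, and does not know whether there are three of them or three thousand. Their learning rule was installed before anyone knew where they would be used. Can it be relied on to bring them to equilibrium?

Young (2009) showed that one's own payoffs carry enough information to learn equilibrium. His *interactive trial and error* (ITE) rule plays a pure Nash equilibrium with frequency close to one in every interdependent game that has one, and in particular in every such game without payoff ties. The theorem fixes the joint action space $A$ and then takes the experimentation rate sufficiently small. Thus the rate need not be fitted to the payoffs, but it must be fitted to $A$. The theorem does not say how small the rate must be, or how long learning takes.

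Later work has sharpened the prediction. Pradelski and Young (2012) select a welfare-maximizing equilibrium, Marden, Young, and Pao (2014) select a welfare-maximizing action profile, and Taupin, Leturc, and Le Martret (2025) develop variants for random games. These results again let the noise vanish while the game is held fixed. Gaveau, Le Martret, and Assaad (2017) study the speed of trial and error learning by approximating its Markov chain. Tuning can be avoided by changing the parameters over time, as in the annealed regret testing of Germano and Lugosi (2007), but this requires unbounded memory. Babichenko (2012) showed that payoff-based rules can converge to pure equilibrium in generic games if the players know their number or their own indices. Without such information they cannot, and finite memory cannot even produce equilibrium with frequency one.

The present paper reverses the order of quantifiers in Young's theorem. We fix the permitted error first, and give one stationary rule that attains it in *all* games with a pure equilibrium and no payoff ties, whatever the numbers of players and actions. We also bound the waiting time, by a quantity nearly linear in $|A|$ (theorem 1). For interdependent games the same rule delivers Young's conclusion, with an explicit threshold in place of "sufficiently small" (theorem 2). To our knowledge, no earlier stationary rule with bounded memory has either the uniform guarantee or a waiting time of this order.

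Theorem 3 shows that these results are nearly best possible. The waiting time cannot be of smaller order than $|A|$. Within a class of finite rules that contains ITE, the memory we use is of optimal order for two-action players, and the uniform guarantee cannot be extended to all interdependent games. Finally, a slower variant selects a nearly efficient equilibrium in games without ties and with payoffs in $[0,1]$, again without tuning (theorem 4).

Several ingredients are borrowed. Payoff changes serve as messages, as in Babichenko (2012). In a game without ties they behave like the beeps of Cornejo and Kuhn (2010). Gilbert and Newport (2015) elect a leader by beeps, using a knockout contest that is stopped by a timer run jointly by all the nodes, and we adopt that design. The additional work is to obtain failure probabilities far below $1/|A|$ from a fast timer, to recover from arbitrary initial states, and to cope with payoff changes that only some players notice.

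## 2. Paced trial and error learning

Let $G$ have players $N=\{1,\dots,n\}$, where $n\ge2$, action sets $A_i$ of finite sizes $m_i\ge 2$, and payoff functions $u_i:A\to\mathbb R$, where $A=\prod_i A_i$. Write $m=\max_i m_i$ and $\ell=\log_2|A|$, and note that $\ell\ge n$. *Equilibrium* will always mean pure Nash equilibrium.

The rule has two parameters, an error $\varepsilon\in(0,1)$ and an integer $R\ge1$ called the *echo*. Put

$$Q=2R^2,\qquad L=\lceil 40R^3/\varepsilon\rceil,\qquad q=\varepsilon/16,\qquad b_i=3\lceil\log_2m_i\rceil,$$

and define five *deadlines* $d_k=L+7Rk$, for $k=1,\dots,5$.

The state of player $i$ consists of:

- a *benchmark action* $\bar a_i$, and the payoff $v_i$ that he received last period;
- a *slot* $k_i\in\{1,\dots,5\}$, and an integer *clock* $c_i$ with $-R\le c_i\le d_{k_i}$;
- a *record*, which says how many *tokens* he holds (from $0$ to $b_i$), and whether he is a *candidate*, is *hopeful*, and is a *timekeeper*.

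Only a candidate can be hopeful, and only a player with a token can be a timekeeper. A record is *fresh* if the player has $b_i$ tokens, is a candidate and a timekeeper, and is not hopeful. Subject to these restrictions the initial state is arbitrary. In particular, the clocks need not agree, and the initial $v_i$ may be any real numbers.

A player's clock determines his mood.

**Restless:** $c_i<0$. He plays an action drawn uniformly from $A_i$, and his clock rises by one.

**Calm:** $0\le c_i<d_{k_i}$. He plays $\bar a_i$. If his payoff equals $v_i$, his clock rises by one. If it differs from $v_i$, his clock is set to $0$ when $c_i<Q$, and he *reacts* when $c_i\ge Q$.

**Due:** $c_i=d_{k_i}$. He *experiments* with an action drawn uniformly from $A_i\setminus\{\bar a_i\}$, and he *reacts*.

At the end of every period, $v_i$ is replaced by the payoff just received.

Whenever his clock rises from $L-1$ to $L$, a player chooses a new slot. He tosses a fair coin and a biased coin, the latter showing tails with probability $q$. He then takes the first slot in the table below whose condition he meets.

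When he reacts, he reads a *signal*, namely the index $k$ of the deadline nearest to $c_i$ (the lower one in case of a tie). He responds as in the table, and sets his clock to $-R$.

| $k$ | Condition for taking slot $k$ | Response to signal $k$ |
|---|---|---|
| 1 | He is a candidate and the fair coin shows heads. | He is now a candidate iff $k_i=1$. He is hopeful iff, in addition, he has just experimented and received more than $v_i$. |
| 2 | He is a timekeeper and the biased coin shows heads. | He ceases to be a timekeeper unless $k_i=2$. |
| 3 | He holds a token. | If a timekeeper, he discards one token. He is then a timekeeper iff he holds a token. |
| 4 | He is hopeful. | He draws a new benchmark uniformly from $A_i$, and his record is made fresh. |
| 5 | No condition. | His record is made fresh. |

All random draws are independent. We call this rule *paced trial and error (PTE) learning*. It refers only to $\varepsilon$, $R$, and the player's own action set, and it uses payoffs only by comparing the current one with the last.

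**Definition.** A game is *generic* if each $u_i$ takes distinct values at distinct profiles. The *sensitivity* of a game is

$$\kappa=\min_{a\in A}\ \min_{\emptyset\ne S\subsetneq N}\ \Pr\big[\,u_j(a'_S,a_{-S})\ne u_j(a)\text{ for some }j\notin S\,\big],$$

where $a'_S$ is uniform on $\prod_{i\in S}A_i$. The game is *interdependent*, in Young's sense, exactly when $\kappa>0$. In that case $\kappa\ge1/|A|$.

**Definition.** Let $M_T$ be the number of periods among the first $T$ in which the profile played is not an equilibrium. An equilibrium is played *at least $1-\varepsilon$ of the time* if $\limsup_T M_T/T\le\varepsilon$ almost surely.

Below, $C$ is an absolute constant.

**Theorem 1.** *Fix any $\varepsilon\in(0,1)$ and any $R\ge1$, and let the players use PTE learning. In every generic game that has an equilibrium, and from every initial state, an equilibrium is played at least $1-\varepsilon$ of the time. Moreover, for every $T$,*

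$$\mathbb E M_T\le \tfrac12\varepsilon T+CR^3\varepsilon^{-2}\,|A|\,\ell^4 .$$

In particular one may take $R=1$. The expected share of non-equilibrium periods is then at most $\varepsilon$ once $T\ge 2C\varepsilon^{-3}|A|\ell^4$.

**Theorem 2.** *Let $G$ be an interdependent game that has an equilibrium, and let the players use PTE learning with*

$$\kappa R\ge20\log_2(|A|/\varepsilon).\tag{1}$$

*From every initial state, an equilibrium is played at least $1-\varepsilon$ of the time. Moreover, for every $T$,*

$$\mathbb E M_T\le \tfrac12\varepsilon T+CR^3\varepsilon^{-2}\,m|A|\,\ell^3 .$$

Setting $R=\lceil1/\varepsilon\rceil$ gives a one-parameter family of rules. It satisfies the conclusion of Young's theorem for all interdependent games on $A$ that have an equilibrium, as soon as $\varepsilon\log_2(|A|/\varepsilon)\le1/(20|A|)$. For generic games it needs no restriction on $\varepsilon$ at all.

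## 3. Discussion

Under ITE, an equilibrium can be upset when two players experiment together and one of them mistakes the other's influence for a gain of his own. This is rare when the experimentation rate is small and $n$ is fixed. For a fixed rate and large $n$, simultaneous experiments are the normal state of affairs.

PTE learning first makes the players experiment in step. A disturbance restarts all their clocks, so play consists of long quiet stretches separated by short bursts. The length of a quiet stretch tells everyone the smallest slot that anyone chose. The players use this information to run two processes. Slot 1 runs a knockout contest among the candidates, until one of them is left to experiment alone. Slots 2 and 3 run a timer, which expires when all the tokens are gone. Only then may a successful experimenter call for new benchmarks.

The key estimate is that the timer expires before anyone has experimented alone with probability at most $q^{\sum_i b_i}\le q^{3\ell}$. No player knows $\ell$, but each contributes his own term of the sum $\ell=\sum_i\log_2 m_i$. A larger game takes longer to search, and it also makes false alarms rarer by a more than compensating factor.

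The echo matters when there are ties, for then an experiment may go unnoticed by some players. Those who notice it pass it on by acting at random for $R$ periods. Suppose, for example, that there is a strongly connected network in which every change of action by one player alone changes the payoffs of all his out-neighbors. Then $\kappa\ge1/2$, and an echo of order $\log(|A|/\varepsilon)$ suffices.

PTE learning is a designed protocol, and we do not offer it as a description of human behavior. Like ITE, it assumes that payoffs are observed exactly and that everyone follows the rule.

## 4. Proof of theorems 1 and 2: preliminaries

We prove the two theorems together. Put

$$\delta=0,\quad \Gamma=|A|\ell\qquad\text{under the hypotheses of theorem 1},$$

$$\delta=|A|e^{-\kappa R/2},\quad\Gamma=m|A|\qquad\text{under those of theorem 2}.$$

In the second case, (1) implies $R\ge n$. Let $B=\sum_ib_i$, so that $3\ell\le B\le6\ell$.

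**Definition.** A state is *aligned* if $v_i=u_i(\bar a)$ for all $i$. It is *ready* if it is aligned and all clocks are at least $Q$. It is *synchronized* if it is aligned and all clocks lie in $[0,R+1]$.

From an aligned state with no restless player, $\bar a$ is played and all clocks rise together until the first experiment. This occurs in some period $t_0\le d_5+1$. We say that the experiment is *relayed* if every player reacts in one of the periods $t_0,\dots,t_0+R$.

**Claim 1.** *From a ready state, the first experiment is relayed with probability at least $1-\delta$. If it is relayed, each player reacts exactly once in periods $t_0,\dots,t_0+2R+1$, and the state at the end of these periods is synchronized.*

**Proof.** In a generic game every payoff changes in period $t_0$, so everyone reacts at once.

In the other case, consider a period $t$ with $t_0<t\le t_0+R$. Let $S$ be the set of players who have reacted in periods $t_0,\dots,t-1$, and suppose that $S\ne N$. All members of $S$ are restless in period $t$. Each $j\notin S$ still has his original benchmark, has stored payoff $u_j(\bar a)$, and has clock at least $Q$. If one of these players is due, he reacts. Otherwise they play $\bar a_{-S}$, and at least one of them reacts with conditional probability at least $\kappa$. The set $S$ needs to grow at most $n-1$ times. Hence, with $X$ binomial with parameters $(R,\kappa)$, the probability of failure is at most

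$$\Pr[X\le n-2]\le2^n\,\mathbb E2^{-X}=2^n(1-\kappa/2)^R\le\delta .$$

Now suppose that the experiment is relayed. After reacting, a player has clock at most $R<Q$ at the start of each period up to $t_0+2R+1$, so he does not react again. Nobody is restless after period $t_0+2R$. Thus in period $t_0+2R+1$ all play their current benchmarks, and they end that period with clocks in $[0,R+1]$. ∎

**Claim 2.** *From any state, a synchronized state is reached within $3L$ periods with probability at least $1-\delta$.*

**Proof.** *Case 1: the hypotheses of theorem 1.* Call a period $t\ge2$ a *change* if its profile differs from that of period $t-1$. At a change every player's payoff differs from his stored payoff, so all clocks end the period in $[-R,0]$.

An experiment in a period $t\ge2$ is a change, because the experimenter played his benchmark in period $t-1$. From period 2 until the first change, every clock rises steadily. A change therefore occurs by period $d_5+R+2$. During the next $R+1$ periods nobody reacts, since $R<Q$, and in the last of them nobody is restless. The state is then synchronized. The total time is at most $L+37R+3\le2L$.

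*Case 2: the hypotheses of theorem 2.* Two reactions by the same player are more than $Q$ periods apart, and two experiments by the same player are more than $L$ periods apart. Call a period *active* if somebody reacts in it.

Suppose that $t\ge R+2$ is active and contains no experiment. Then one of the preceding $R+1$ periods is active. Otherwise the same benchmark profile would be played in periods $t-1$ and $t$, and nobody would react in period $t$.

Every active period can therefore be traced back through a chain of active periods, with gaps at most $R+1$, to one that contains an experiment or is among the first $R+1$ periods. Such a chain has at most $n$ terms. Indeed, $n+1$ consecutive terms would span at most $n(R+1)\le Q$ periods, and some player would react in two of them.

There are at most $n$ experiments in $[1,L]$. Hence the active periods in $[1,L]$ are covered by $[1,Q]$ and at most $n$ further intervals of $Q$ periods each. The uncovered part of $[1,L]$ consists of at most $n+1$ intervals. Since

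$$(n+1)(2Q+R+1)\le12R^3\le L,$$

one of these intervals contains $Q+R+1$ periods. After the first $R$ of them nobody is restless. After one more the state is aligned, and after $Q$ more it is ready.

Thus a ready state is surely reached within $L$ periods. Apply claim 1 at the first such state. This takes at most $d_5+2R+2\le2L$ further periods. ∎

**Definition.** A *round* starts at a synchronized state and ends with period $t_0+2R+1$, where $t_0$ is the period of its first experiment. The round *fails* if this experiment is not relayed.

**Claim 3.** *In a round, all players choose new slots before period $t_0$. Let $k^*$ be the smallest slot chosen.*

*(i) The round fails with probability at most $\delta$. If it does not fail, everyone reacts exactly once, reads the signal $k^*$, and ends in a synchronized state.*

*(ii) If exactly one player chose $k^*$, he alone experiments in period $t_0$.*

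*(iii) The round has at most $2L$ periods. The initial benchmark profile is played in the first $L$ of them, and in all but at most $2R+2$ of them.*

**Proof.** Let $j$ experiment in period $t_0$. At the start of that period all clocks are within $R+1$ of $d_{k_j}$. Hence they are all at least $L$, everyone has chosen a new slot, and the state is ready. For each $i$ we have $d_{k_i}\ge c_i\ge d_{k_j}-R-1$. The deadlines are $7R$ apart, so $k_i\ge k_j$. Thus $k_j=k^*$, which gives (ii).

A player who first reacts in one of the periods $t_0,\dots,t_0+R$ has a clock within $2R+1\le3R$ of $d_{k^*}$, so he reads $k^*$. Claim 1 now gives (i). Finally, $L+1\le t_0\le d_5+1$, which gives (iii). ∎

It is convenient to remove failures by defining an *assisted process*. It starts at a synchronized state and follows the rule, with one exception. At the end of period $t_0+R$ of each round, any player who has not yet reacted is made to react with signal $k^*$.

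Every round of the assisted process has the properties of a round that does not fail. The true and assisted processes can be coupled so that they agree until the first failure. Given the past, each round fails with probability at most $\delta$.

## 5. Proof of theorems 1 and 2

Claims 4–6 concern the assisted process, in which each round has one common signal. We may suppose that each player's coins, and the random numbers determining his experimental action and any new benchmark, are drawn independently for each round in advance.

A round with signal 1 is a *trial*, and a trial is *solo* if exactly one player chose slot 1. An *epoch* is a sequence of rounds ending at the first signal 4 or 5. A synchronized state is *fresh* if all records are fresh, and *settled* if in addition $\bar a$ is an equilibrium. Every epoch ends in a fresh state.

The fair coins of the candidates determine whether a round is a trial. Trials do not affect tokens or timekeepers, and rounds with signals 2 or 3 do not affect who is a candidate or hopeful. Signals 4 and 5 occur only when no tokens remain.

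**Claim 4.** *From any synchronized state, the expected number of rounds in the epoch is at most $4Bn/q$.*

**Proof.** Consider first the rounds that are not trials. While tokens remain, such a round has signal 3 if every timekeeper tosses tails on the biased coin. Otherwise it has signal 2, and the timekeepers who tossed tails drop out. The number of these rounds up to and including the next signal 3 is therefore the maximum of at most $n$ geometric variables of mean $1/q$, or is $1$ if there is no timekeeper. Its mean is at most $n/q$.

Each signal 3, except possibly the first, removes a token. When no tokens remain, the next round that is not a trial ends the epoch. So the expected number of rounds that are not trials is at most $D_0=(B+1)n/q+1$.

A trial with two or more candidates eliminates at least one of them with probability at least $1/2$. On average there are at most $2n$ such trials. With exactly one candidate, a round is as likely to be a trial as not, so on average there are at most $D_0$ such trials. With no candidates there are no trials. The total is at most $2n+2D_0\le4Bn/q$. ∎

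Let $g_i(a)$ be the number of actions that give $i$ a strictly higher payoff than $a_i$ against $a_{-i}$. Put

$$p(a)=\max_i\frac{g_i(a)}{m_i-1}.$$

**Claim 5.** *Consider an epoch that starts at a fresh state with benchmark profile $a$. If $a$ is an equilibrium, it ends with signal 4 with probability at most $q^B$. Otherwise it does so with probability at least $p(a)/(2n)$.*

**Proof.** Until the first solo trial there are at least two candidates. While tokens remain there is at least one timekeeper. After each round of the epoch, put $X=q^{-z}$ if there has been no solo trial so far, where $z$ is the number of tokens discarded. Otherwise put $X=0$.

Consider a round with $X>0$, with $r\ge2$ candidates and $y\ge1$ timekeepers. With probability $r2^{-r}$ it is a solo trial, and $X$ falls to $0$. With probability $2^{-r}q^y$ it has signal 3, and $X$ is multiplied by $q^{-y}$. Otherwise $X$ is unchanged. The expected multiplier is

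$$1-r2^{-r}-2^{-r}q^y+2^{-r}\le1 .$$

Once the tokens are gone, $X$ cannot increase. Thus $X$ is a nonnegative supermartingale starting at $1$. If the epoch has no solo trial, it ends with $X=q^{-B}$. By optional stopping,

$$\Pr[\text{the epoch has no solo trial}]\le q^B.\tag{2}$$

Suppose that player $i$ makes a solo trial. From then on he is the only candidate, and all further trials in the epoch are solo trials by him. By claim 3(ii), each of them compares $u_i(a_i',a_{-i})$ with $u_i(a)$ for his experimental action $a_i'$. The epoch ends with signal 4 exactly when the last of these comparisons shows a strict gain. This is impossible at an equilibrium, so (2) proves the first assertion.

Permuting the players' sequences of fair coins permutes the candidates, but does not alter which rounds are trials or when the epoch ends. Hence each player is the one who makes the solo trials with probability at least $(1-q^B)/n\ge1/(2n)$. The coins alone determine which trial is the last. Given the coins, player $i$'s action in that trial is uniform on $A_i\setminus\{a_i\}$, so it yields a gain with probability $g_i(a)/(m_i-1)$. Choosing $i$ to maximize this ratio proves the second assertion. ∎

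**Claim 6.** *From any synchronized state, the expected number of rounds needed to reach a settled state is at most*

$$h=2000\,\ell^3\Gamma/\varepsilon .$$

**Proof.** Let $E$ be the set of equilibria. We first show that

$$\sum_{a\notin E}\frac1{p(a)}\le\Gamma.\tag{3}$$

When $\Gamma=m|A|$ this follows from $p(a)\ge1/m$. In a generic game, for fixed $i$ and $a_{-i}$, the number $g_i(a)$ takes each of the values $0,\dots,m_i-1$ exactly once. Using $1/g\le\log_2(1+1/g)$ for $g\ge1$, we get

$$\sum_{a\notin E}\frac1{p(a)}\le\sum_i\frac{|A|}{m_i}\sum_{g=1}^{m_i-1}\frac{m_i-1}{g}\le|A|\sum_i\log_2m_i=|A|\ell .$$

After the first epoch the state is fresh. By claim 5, a benchmark $a\notin E$ then survives for at most $2n/p(a)$ epochs on average. Each signal 4 produces an independent uniform draw from $A$. A given $a\notin E$ is drawn on average $1/|E|\le1$ times before an equilibrium is drawn.

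Counting the first epoch, the benchmark that follows it, and the later draws, the expected number of epochs is at most $1+2n\Gamma+2n\Gamma\le5n\Gamma$. Claim 4 bounds the conditional expected length of each. So the expected number of rounds is at most $20Bn^2\Gamma/q\le1920\,\ell^3\Gamma/\varepsilon$. ∎

We shall need two numerical bounds:

$$hq^{B}\le hq^{3\ell}\le\varepsilon/100,\qquad h\delta\le\varepsilon/100.\tag{4}$$

To check them, note that $\Gamma\le|A|^2/2$, so $h\le1000\,\ell^34^\ell/\varepsilon$. Since $q^{3\ell}\le\varepsilon^24096^{-\ell}$ and $\ell\ge2$, we have $hq^{3\ell}\le1000\,\varepsilon\,\ell^31024^{-\ell}<\varepsilon/100$. Under (1) we have $\delta\le|A|(\varepsilon/|A|)^{14}$. Also $h\le1000|A|^4/\varepsilon$, so $h\delta\le1000\,\varepsilon|A|^{-9}<\varepsilon/100$.

We now return to the true process.

**Claim 7.** *From any state, the expected number of periods needed to reach a settled state is at most $18hL$.*

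**Proof.** By claim 2, the state becomes synchronized within $3L$ periods, except with probability $\delta$. By claim 6 and Markov's inequality, the assisted process then settles within $4h$ rounds, except with probability $1/4$. The true process agrees with it during these rounds, except with probability $4h\delta$.

By (4), these three probabilities sum to less than $1/2$. So from any state the process settles within $3L+8hL\le9hL$ periods with probability at least $1/2$. The claim follows by the Markov property. ∎

To complete the proof, divide time into *spells* and the *gaps* between them. A spell begins as soon as the process is in a settled state, and continues round by round until the first *accident*. An accident is either a failure, dated at period $t_0+R$ of its round, or the completion of a round with signal 4. The next spell begins at the first settled state thereafter, possibly at once.

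Every round of a spell starts with an equilibrium as its benchmark profile. By claim 3(iii), among the first $T$ periods the spells contain at most

$$(2R+2)\,T/L\le\varepsilon T/10$$

non-equilibrium periods.

An accident that occurs by period $T$ belongs to a round, and to an epoch, that began within a spell by time $T-L$. There are at most $T/L$ such rounds and at most $T/L$ such epochs. Given the past, each round fails with probability at most $\delta$. By claim 5 and the coupling, each epoch produces an accident of the second kind with probability at most $q^B$. The expected number of accidents by period $T$ is therefore at most $(\delta+q^B)T/L$.

There is one gap at the outset and one after each accident. By claim 7 and the strong Markov property, each has conditional expected length at most $18hL$. Using (4),

$$\mathbb EM_T\le\frac{\varepsilon T}{10}+18hL\Big(1+\frac{(\delta+q^B)T}{L}\Big)\le\frac{\varepsilon T}2+18hL .$$

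Since $L\le41R^3/\varepsilon$, this gives the bounds in both theorems.

Finally, after the first period the state and the last profile played form a finite Markov chain. Hence $M_T/T$ converges almost surely to a constant that depends only on the recurrence class entered. Starting the chain in that class and applying the last inequality shows that the constant is at most $\varepsilon/2$. This proves theorems 1 and 2. ∎

## 6. Limits on speed, memory, and non-generic payoffs

The lower bounds on memory and on non-generic payoffs need only players with two actions, $0$ and $1$.

**Definition.** Under a *finite rule*, a player's state is a pair $(\mu,v)$, where $\mu$ is one of $K$ internal states and $v$ is a stored payoff. His action is drawn with probabilities that depend on $(\mu,v)$. On receiving payoff $y$ he moves to a state $(\mu',v')$ with $v'\in\{v,y\}$. The probabilities of these moves may depend on $\mu$, $v$, $y$, and his action. All nonzero probabilities are at least some $\theta>0$. All players use the same rule and randomize independently.

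The rule has *error $\varepsilon$* on a class of games if, in every game of the class that has an equilibrium and from every initial state, an equilibrium is played at least $1-\varepsilon$ of the time. By Fatou's lemma, this implies $\limsup_T\mathbb EM_T/T\le\varepsilon$.

For two-action players, ITE is a finite rule with $K=8$, corresponding to four moods and two benchmark actions. PTE with $R=1$ is a finite rule with $K=O(1/\varepsilon)$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$.*

*(a) Fix $A$ and any learning procedure whose information about the payoff functions comes only from realized payoffs. There is a generic game on $A$, with a unique equilibrium, in which $\mathbb EM_{|A|}\ge(|A|-1)/2$.*

*(b) A finite rule with error $\varepsilon$ on all generic two-action games has $K\ge1/(2\varepsilon)$.*

*(c) A finite rule with error $\varepsilon$ on all interdependent two-action games has $\varepsilon\ge1/2$.*

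By (b), no choice of experimentation rate gives ITE an error below $1/16$ on all generic games. Thus theorem 1 requires a change of rule.

**Proof of (a).** This is the standard argument of hiding the solution at one profile. Number each player's actions consecutively. Let player 1 receive $1$ if $a_1+a_2$ is even, let player 2 receive $1$ if it is odd, and let all other payoffs be $0$. A small perturbation gives a generic game $G_0$ with no equilibrium.

For $x\in A$, form $G_x$ by raising every player's payoff at $x$ above all his other payoffs. Then $G_x$ is generic, and $x$ is its only equilibrium. Play in $G_x$ can be coupled with play in $G_0$ up to the first time $\tau_x$ at which $x$ is played. In $G_0$ the finite times $\tau_x$ are distinct, so

$$\sum_{x\in A}\min(\tau_x-1,|A|)\ge|A|(|A|-1)/2 .$$

Take expectations and choose the $x$ with the largest term. ∎

**Proof of (b).** Suppose there is a state from which a player who always receives payoff $0$ plays action $0$ forever, with probability one. Start both players in that state in the generic two-player game $u_i(a)=2a_1+4a_2$. They stay at $(0,0)$, whereas the only equilibrium is $(1,1)$. Hence no such state exists.

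From any state, a player who always receives payoff $0$ can reach at most $2K$ states. Taking a shortest path to a state where action $1$ is possible, we see that he plays $1$ within $2K$ periods with probability at least $\theta^{2K}$.

Now take the generic $n$-player game $u_i(a)=-\sum_j2^ja_j$. Its only equilibrium is the zero profile, at which all payoffs are $0$. From any state, the probability that this profile is played throughout the next $2K$ periods is at most $(1-\theta^{2K})^n$. Therefore

$$\varepsilon\ge\frac{1-(1-\theta^{2K})^n}{2K}.$$

Let $n\to\infty$. ∎

**Proof of (c).** We first find a game in which the rule makes occasional mistakes, and then link many copies of it. The first step uses players who happen to act in lockstep, a device also found in the lower bounds of Babichenko (2012) and Gilbert and Newport (2015).

Let $U=\{-1,0,\dots,5\}$, and consider only states whose stored payoffs lie in $U$. Each player then has $7K$ possible states. Put

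$$f(x,r)=2\,(r\bmod3)-x .$$

Let $H$ be the game with $7K+1$ players in which $i$ receives $f(a_i,r_i)$, where $r_i$ is the number of other players choosing $1$. Action $0$ is strictly dominant.

Form $H'$ by merging two players of $H$ into one, who chooses their common action and receives their common payoff. In $H'$, a change of action by any one player alters every other player's count $r_i$ by $1$ or $2$, and hence alters his payoff. So $H'$ is interdependent. Action $0$ remains strictly dominant for the unmerged players, while $f(1,1)>f(0,0)$. Thus $H'$ has a unique equilibrium, and in it the merged player chooses $1$.

Fix $\eta>0$. There are finitely many initial states of $H'$. So there is a $\tau$ such that, from each of them, the equilibrium of $H'$ is played on average at least $(1-\varepsilon-\eta)\tau$ times in the first $\tau$ periods.

In any state $z$ of $H$, two players have the same individual state. Merge these two. Every finite trajectory that has positive probability in $H'$ then lifts to one of positive probability in $H$, along which the two make identical moves. Let $J(z)$ be the set of periods $t\le\tau$ in which, starting $H$ from $z$, someone plays $1$ with positive probability. We conclude that

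$$|J(z)|\ge(1-\varepsilon-\eta)\tau .\tag{5}$$

By finiteness, all these positive probabilities are at least some $\gamma>0$.

Next construct a game $G$ with $s$ *hub* players and $I=2^s-1$ copies $H_x$ of $H$, one for each nonzero $x\in\{0,1\}^s$. A player in $H_x$ receives his payoff from $H$, plus $1$ if the hub plays $x$. A hub player $i$ receives $f(a_i,r_i)$, where $r_i$ counts all other players of $G$ who choose $1$. All payoffs lie in $U$, and action $0$ is strictly dominant for everyone.

The game $G$ is interdependent. If a nonempty set $S$ omits a hub player, any member of $S$ can change that player's payoff. If a proper subset $S$ contains the hub, it omits a player in some $H_x$, and the hub can change his payoff by moving to or away from $x$.

Consider any block of $\tau$ periods, and let $z_x$ be the state of $H_x$ at its start. Couple each $H_x$ with an isolated version of $H$ that starts at $z_x$ and uses the same random numbers. The isolated versions are independent. The copy $H_x$ agrees with its isolated version throughout the block unless the hub plays $x$, and this exception affects at most $\tau$ copies.

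By (5), at least $(1-\varepsilon-2\eta)\tau$ periods of the block belong to $J(z_x)$ for at least $\eta I$ values of $x$. In each such period, the number of isolated versions in which someone plays $1$ stochastically dominates a binomial variable with parameters $(\lceil\eta I\rceil,\gamma)$. Choose $s$ so large that this variable exceeds $\tau$ with probability at least $1-\eta$. On that event someone plays $1$ in $G$, so the profile is not an equilibrium.

This holds for every block, whatever its initial state. Hence $\varepsilon\ge(1-\eta)(1-\varepsilon-2\eta)$. Letting $\eta\to0$ gives $\varepsilon\ge1/2$. ∎

## 7. Extensions

The rule can also select among equilibria without being tuned to the game. We use the idea of Pradelski and Young (2012) and Marden, Young, and Pao (2014) that probabilities exponential in individual payoffs multiply to a function of total welfare.

Suppose that payoffs lie in $[0,1]$, and write $w(a)=\sum_iu_i(a)$. Take $R=1$ and $\beta=\lceil3/\varepsilon\rceil$, and modify PTE learning in two ways.

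- A fresh record has $b_i+\beta$ tokens, which is now the maximum.
- There is a sixth slot, with deadline $d_6=L+42$. A player who would have taken slot 5 takes slot 6 instead with probability $q^{b_i+\beta v_i}$. The response to signal 6 is the same as to signal 4.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and let the players use the modified rule. Consider any generic game with payoffs in $[0,1]$ that has an equilibrium, and let $a^*$ be an equilibrium of maximal welfare. From every initial state, at least $1-\varepsilon$ of the time the profile played is an equilibrium $a$ with*

$$w(a)\ge w(a^*)-\varepsilon\log_2|A| .$$

The loss per player is thus at most $\varepsilon\log_2m$, however many players there are. In a fixed game, with $\varepsilon$ small enough, the selected equilibria maximize welfare among all equilibria. We do not claim the waiting time of theorem 1 for this variant.

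**Proof.** The arguments of section 4 show that the process becomes synchronized and that no round fails. Rounds now last between $L$ and $3L$ periods. Epochs end at the first signal 4, 5, or 6, and claims 4 and 5 hold with $B+\beta n$ in place of $B$.

All players react simultaneously in a generic game, so after one round their clocks are equal. From then on, the law of the signals in an epoch that starts at a fresh state depends only on its benchmark $a$. The number of rounds in such an epoch has a finite mean $D$ that does not depend on $a$.

Let $\lambda(a)$ be the probability that the epoch ends with signal 4 or 6, and put $\rho(a)=q^{B+\beta w(a)}$. If somebody is hopeful in the final round, the signal is 4. If not, it is 6 with probability $\rho(a)$. Together with claim 5, this gives

$$\lambda(a)\ge\rho(a)\ \text{ for all }a,\qquad \lambda(a)\ge\frac{p(a)}{2n}\ \text{ for }a\notin E,$$

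$$\lambda(a^*)\le q^{B+\beta n}+\rho(a^*)\le2\rho(a^*).$$

Successive benchmarks are independent uniform draws. By Wald's identity, a benchmark $a$ is kept for $D/\lambda(a)$ rounds on average. By the strong law of large numbers, the long-run share of rounds with benchmark $a$ is almost surely

$$\frac{1/\lambda(a)}{\sum_{a'}1/\lambda(a')}\le\frac{2\rho(a^*)}{\lambda(a)} .$$

We have $\rho(a^*)\le q^{3\ell}$. If $w(a)<w(a^*)-\varepsilon\ell$, then also $\rho(a^*)/\rho(a)\le q^{3\ell}$. By (3) and (4), the total share of rounds whose benchmark is not an equilibrium of the required kind is at most

$$(4n\Gamma+2|A|)\,q^{3\ell}\le hq^{3\ell}\le\varepsilon/100 .$$

These rounds occupy at most $3\varepsilon/100$ of the periods. The bursts in the other rounds occupy at most $\varepsilon/10$ of the periods. The sum is less than $\varepsilon$. ∎

In summary, when there are no payoff ties, players with bounded memory can learn a pure equilibrium without knowing the size of the game, and for fixed error they can do so within a logarithmic factor of the fastest possible worst-case time. When ties are allowed and the game is merely interdependent, a rule tuned to the size of the game still succeeds, but no single finite rule does. We have not determined the exact power of the logarithm, or the best dependence of the waiting time on $\varepsilon$.
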